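# Dice and Data: How Many Observations Does a Random Decision Need to Close the Minimax Gap?

Claude

*Autonomous unpublished manuscript*

## Abstract

A decision maker who is told the true distribution can guarantee the max-min risk over an ambiguity set. Randomization alone matches this guarantee under the expected value, but not under the conditional value-at-risk. We show that randomization matches it to any accuracy when combined with a sample whose size does not depend on the decision problem. Consider any problem with a compact, possibly nonconvex feasible set, costs in $[0,1]$ that are continuous in the decision, and a convex ambiguity set containing the true distribution. From $O(\varepsilon^{-3})$ independent observations we select a member of the ambiguity set with the following property. With high probability, every cost distribution attainable under it can be reproduced under the true distribution, up to Wasserstein distance $\varepsilon$, by a randomized decision. The max-min risk is thus attained up to $O(\varepsilon)$, simultaneously for all Lipschitz continuous law invariant risk measures. For the convex monetary ones, $O(\varepsilon^{-5/2})$ observations suffice. Both exponents are optimal for such simultaneous guarantees. For a single risk measure that is Lipschitz continuous and randomization-proof, or of mean (semi-)moment type, $O(\varepsilon^{-2}\log(1/\varepsilon))$ observations suffice. Deterministic decision rules admit no problem-independent bound.

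**Keywords:** distributionally robust optimization; randomized decisions; risk measures; minimax theorems; sample complexity

## 1 Introduction

How much must a manager learn before she can promise as much as a colleague who knows the true distribution? One would expect the answer to grow with the number of her options and with the number of things that can go wrong. We show that it depends on neither, provided that her costs are bounded, her ambiguity set is convex and she is willing to roll a die.

Delage, Kuhn and Wiesemann (2019) observed that a random decision can lower the worst-case risk under distributional ambiguity. In their version of the Ellsberg game, a fair coin makes the player as safe as if she had been told the composition of the urn. It is natural to ask whether dice can always achieve this. On their own, they cannot.

**Example 1 (Two Hazards).** *With probability 10%, exactly one of two hazards strikes. It is hazard A with an unknown conditional probability $p\in[0,1]$, and hazard B otherwise. Project 1 costs 1 if A strikes and nothing otherwise. Project 2 costs 1 if B strikes and 1/2 otherwise. The manager uses the conditional value-at-risk (CVaR) at level 90%. If she implements project 2 with probability $w$, her risk is*

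$$q+\tfrac12\min\{1-q,\ w(9+p)\},\qquad\text{where } q=(1-w)p+w(1-p).\tag{1}$$

*Each project has a worst-case risk of 1. The best lottery is a fair coin, whose worst-case risk is $3/4$. A manager who knew $p$ would incur the risk $\min\{p,1-p/2\}$, which never exceeds $2/3$.*

The value $2/3$ is the *max-min risk*, and no amount of data supports a better worst-case guarantee. In Example 1 the manager can approach it by estimating $p$. In large problems this approach breaks down.

**Example 2 (Many Projects).** *There are $2^d$ projects with costs in $[0,1]$. The manager is risk-neutral and knows only that the expected costs average at most $1/4$, so the max-min risk is $1/4$. Suppose that a quarter of the projects cost 0 or 1 according to independent fair coins, while the others cost $1/6$. With at most $d-4$ observations, some project of the first kind has a spotless record with probability at least $1-e^{-4}$. The sample average approximation then selects such a project and incurs an expected cost of $1/2$.*

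Our main result is that dice and data together overcome both difficulties. The manager need not learn the true distribution. It is enough to find a *surrogate* in the ambiguity set whose promises she can keep by randomizing, and this task has a dimension-free sample complexity.

Throughout the paper, costs lie in $[0,1]$ and are continuous on a compact feasible set, the ambiguity set is convex, and the observations are drawn independently from one of its members. Under these assumptions, and for a fixed confidence level, our contributions are as follows.

1. We show that $O(\varepsilon^{-3})$ observations yield a surrogate whose attainable cost distributions can all be reproduced under the true distribution, up to Wasserstein distance $\varepsilon$. Randomized decisions therefore approach the max-min risk at a problem-independent rate, simultaneously for all continuous law invariant risk measures. For convex monetary risk measures, $O(\varepsilon^{-5/2})$ observations give the same risk guarantee.

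2. We prove that the exponents $3$ and $5/2$ cannot be improved for these simultaneous guarantees.

3. We reduce the sample size to $O(\varepsilon^{-2}\log(1/\varepsilon))$ for any single Lipschitz continuous randomization-proof risk measure, and for the mean (semi-)moment measures. For the CVaR of Example 1, this is optimal up to the logarithm.

4. We verify that both ingredients are needed. Dice alone attain the max-min risk in all problems exactly when the continuous risk measure is monotone along mixtures. Data alone can fail at every sample size.

Section 2 reviews related work. Sections 3 and 4 study dice without data and data without dice. Section 5 contains the main results, and Section 6 derives the faster rates. Section 7 discusses the benchmark, and Section 8 concludes.

## 2 A Review of the Related Literature

Delage et al. (2019) show that, absent ambiguity, a risk measure never rewards randomization exactly when it is quasiconcave under mixtures. Under ambiguity, they show that randomization helps in suitably constructed problems. Delage and Saif (2022) bound and compute this benefit for worst-case expectations, and Sadana and Delage (2023) optimize lotteries under the worst-case CVaR. For expected costs, Aigner et al. (2026) call the minimax gap the distributionally robust value of distribution information. They note that it equals the gain from randomization in finite problems, and that observations recover it in the limit. Finite-sample guarantees in discrete stochastic optimization compete with the optimum under the true distribution, and their sample sizes grow with the dimension (Kleywegt et al. 2002, Cheng et al. 2026). We are not aware of an earlier problem-independent bound for attaining the max-min value of a general risk measure.

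Our method is closest to the theory of approachability (Blackwell 1956). The iteration in Lemma 1 adapts the response-based algorithm of Bernstein and Shimkin (2015), using the exponential weights of Freund and Schapire (1997). Applied directly, that algorithm reaches only the *convex hull* of the acceptable cost distributions. This is insufficient, because a mixture of acceptable distributions may be unacceptable, as in Example 1. Bernstein et al. (2014) treat nonconvex targets through calibrated forecasts, whose accuracy deteriorates with the opponent's dimension. Marinov et al. (2026) avoid calibration for a convexified target. Our new step is to maintain a separate lottery for every test function and to tie all of them to one surrogate distribution. This recovers the surrogate's entire set of attainable cost distributions, after which convexity of the target is irrelevant. The aim of serving many objectives with one learned object is shared by the omnipredictors of Gopalan et al. (2022).

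Dvoretzky et al. (1951) show that observations can replace randomization when there are finitely many atomless distributions. In learning theory, randomized rules appear in the generic algorithm of Shalev-Shwartz et al. (2010), and Cohen et al. (2026) prove them necessary for adaptive data analysis. Our Proposition 2 adapts the blocker construction that Alon et al. (2023) developed for a hat guessing game. Proposition 1 is related to Crawford's (1990) analysis of games without the independence axiom.

## 3 Randomization without Data

**Definition 1 (Decision Problem).** *A decision problem consists of a nonempty compact metric space $\mathcal X$ of decisions, a measurable space $\Xi$ of scenarios, a cost $c:\mathcal X\times\Xi\to[0,1]$ that is continuous in $x$ and measurable in $\xi$, and a nonempty convex set $\mathcal P$ of probability measures on $\Xi$.*

Any finite set qualifies as $\mathcal X$. Sets defined by moment constraints, Wasserstein balls and $\varphi$-divergence balls are convex.

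A *lottery* is an element of the space $\Delta(\mathcal X)$ of Borel probability measures on $\mathcal X$, which is compact in the weak topology. We write $F_{\pi,\mathbb P}$ for the distribution of $c(x,\xi)$ under $\pi\times\mathbb P$, and $F_{x,\mathbb P}$ for a pure decision. This distribution is affine in each argument, and it is weakly continuous in $\pi$ by dominated convergence.

Let $\mathcal D$ be the set of distributions on $[0,1]$, and write $\langle g,F\rangle=\int g\,\mathrm dF$. Let $\mathcal G$ be the set of 1-Lipschitz functions from $[0,1]$ to $[0,1]$. The Wasserstein distance

$$W(F,F')=\sup_{g\in\mathcal G}\langle g,F-F'\rangle=\int_0^1|F(z)-F'(z)|\,\mathrm dz$$

metrizes weak convergence on the compact set $\mathcal D$.

**Definition 2 (Risk Measure).** *A law invariant risk measure is a function $\varrho:\mathcal D\to\mathbb R$. Its modulus of continuity is $\omega_\varrho(t)=\sup\{|\varrho(F)-\varrho(F')|:W(F,F')\le t\}$. It is continuous if $\omega_\varrho(t)\to0$ as $t\downarrow0$, and $L$-Lipschitz if $\omega_\varrho(t)\le Lt$. It is randomization-proof if it is quasiconcave on $\mathcal D$.*

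Continuity is the Lebesgue property of Delage et al. (2019), restricted to $[0,1]$. It excludes the value-at-risk and the essential supremum. We call $\varrho$ *monetary* or *convex monetary* if it is induced by a law invariant risk measure of that type on bounded random variables. We work with costs, so monetary risk measures are nondecreasing.

For continuous $\varrho$, the min-max risk of the best lottery and the max-min risk are

$$V(\varrho)=\inf_{\pi\in\Delta(\mathcal X)}\sup_{\mathbb P\in\mathcal P}\varrho(F_{\pi,\mathbb P})\qquad\text{and}\qquad v(\varrho)=\sup_{\mathbb P\in\mathcal P}\min_{\pi\in\Delta(\mathcal X)}\varrho(F_{\pi,\mathbb P}).$$

We always have $V(\varrho)\ge v(\varrho)$.

**Proposition 1 (Dice Alone).** *A continuous risk measure satisfies $V(\varrho)=v(\varrho)$ in every decision problem if and only if $s\mapsto\varrho((1-s)F+sF')$ is monotone on $[0,1]$ for all $F,F'\in\mathcal D$.*

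The proof is in Appendix A. The condition forces $\varrho$ to have convex level sets. Among the continuous coherent risk measures, this leaves only the expectiles, which include the expected value (Delbaen et al. 2016).

## 4 Data without Randomization

Suppose now that the decision maker observes $n$ independent scenarios from the unknown $\mathbb P\in\mathcal P$. Since these observations are random, one may hope that they can double as dice. The following site selection problem shows otherwise.

**Proposition 2 (Data Alone).** *For every $\delta\in(0,1)$ there is a decision problem with $\mathcal X=[0,1]$ such that:*

*(i) The uniform lottery has expected cost at most $\delta$ under every $\mathbb P\in\mathcal P$.*

*(ii) For every $n$ and every map $A:\Xi^n\to\mathcal X$, there is $\mathbb P\in\mathcal P$ such that, for every sample $S$ that can arise under $\mathbb P$, the decision $A(S)$ costs 1 with probability at least $1-\delta$.*

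The proof is in Appendix A. For a continuous monetary risk measure, every deterministic rule thus exceeds $v(\varrho)$ by at least $1-2\omega_\varrho(\delta)$ under some distribution, whatever the sample size.

## 5 Randomization with Data

A data-driven randomized decision maps the sample to a lottery $\hat\pi$. Its out-of-sample risk is $\varrho(F_{\hat\pi,\mathbb P})$. As usual, this risk is conditional on the sample. As in Delage et al. (2019), it accounts for both the die and the future scenario.

We use the minimax theorem of Fan (1953) in the following form. Let $K$ be compact and convex, let $Y$ be convex, and let $f:K\times Y\to\mathbb R$ be convex and continuous in its first argument and concave in its second. Then $\min_K\sup_Yf=\sup_Y\min_Kf$.

We first consider $N$ risk-neutral managers with different costs who share one ambiguity set. Their least favorable distributions generally differ. A small sample nevertheless produces a *single* distribution whose optimal values all of them can deliver.

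**Lemma 1 (Common Surrogate).** *Let $c_1,\dots,c_N$ be costs as in Definition 1, and set*

$$\ell_k(\pi,\mathbb P)=\mathbb E_{\pi\times\mathbb P}[c_k],\qquad m_k(\mathbb P)=\min_\pi\ell_k(\pi,\mathbb P).$$

*Let $\delta,\beta\in(0,1)$ and $n\ge16\delta^{-2}\log(2N/\beta)$. There is a procedure that maps $n$ observations to a distribution $\mathbb Q\in\mathcal P$ and lotteries $\pi_1,\dots,\pi_N$ such that, under every $\mathbb P\in\mathcal P$, with probability at least $1-\beta$,*

$$\ell_k(\pi_k,\mathbb P)\le m_k(\mathbb Q)+\delta\qquad\forall k=1,\dots,N.$$

*Proof.* Set $\eta=\delta/4$. We proceed in three steps.

*Step 1: One game for each weight vector.* Let $w$ belong to the probability simplex in $\mathbb R^N$. The minimax theorem on $\Delta(\mathcal X)^N\times\mathcal P$ gives

$$\min_{\pi_1,\dots,\pi_N}\ \sup_{\mathbb P\in\mathcal P}\ \sum_kw_k\ell_k(\pi_k,\mathbb P)=\sup_{\mathbb Q\in\mathcal P}\ \sum_kw_km_k(\mathbb Q).$$

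Hence there are lotteries $\pi_k^w$ and a distribution $\mathbb Q^w\in\mathcal P$ with

$$\sum_kw_k\big[\ell_k(\pi^w_k,\mathbb P)-m_k(\mathbb Q^w)\big]\le\eta\qquad\forall\,\mathbb P\in\mathcal P.\tag{2}$$

We may assume that these objects depend measurably on $w$ and take finitely many values. Indeed, the brackets lie in $[-1,1]$, so it suffices to choose them with tolerance $\eta/2$ on a finite $\eta/2$-net of the simplex in the 1-norm.

*Step 2: Reweighting.* Let $R_{0,k}=0$. In round $t=1,\dots,n$, take weights $w_{t,k}$ proportional to $\exp(\eta R_{t-1,k})$, and let $\pi_{t,k}$ and $\mathbb Q_t$ be the associated objects from Step 1. After observing $\xi_t$, set

$$r_{t,k}=\int c_k(x,\xi_t)\,\pi_{t,k}(\mathrm dx)-m_k(\mathbb Q_t)\in[-1,1],\qquad R_{t,k}=R_{t-1,k}+r_{t,k}.$$

Given the past, $r_{t,k}$ has mean $\bar r_{t,k}=\ell_k(\pi_{t,k},\mathbb P)-m_k(\mathbb Q_t)$. Let $Z_t=\sum_k\exp(\eta R_{t,k})$. Since $e^a\le1+a+a^2$ for $|a|\le1$, inequality (2) yields

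$$\mathbb E[Z_t\mid\xi_1,\dots,\xi_{t-1}]\le Z_{t-1}\Big(1+\eta\sum_kw_{t,k}\bar r_{t,k}+\eta^2\Big)\le Z_{t-1}e^{2\eta^2}.$$

Thus $\mathbb E[Z_n]\le Ne^{2n\eta^2}$. By Markov's inequality, $\max_kR_{n,k}\le3n\eta$ except with probability $Ne^{-n\eta^2}$.

*Step 3: Averaging.* Given the past, each martingale difference $\bar r_{t,k}-r_{t,k}$ lies in an interval of length one. By the Azuma–Hoeffding inequality, $\sum_t(\bar r_{t,k}-r_{t,k})\le n\eta$ for all $k$, except with probability $Ne^{-2n\eta^2}$. The two exceptional probabilities sum to at most $\beta$.

Output $\pi_k=\frac1n\sum_t\pi_{t,k}$ and $\mathbb Q=\frac1n\sum_t\mathbb Q_t$, which lies in $\mathcal P$ by convexity. As $m_k$ is concave, outside the exceptional events we have

$$\ell_k(\pi_k,\mathbb P)-m_k(\mathbb Q)\le\frac1n\sum_t\bar r_{t,k}\le4\eta=\delta.\qquad\square$$

We also need to estimate cost distributions. For a lottery $\pi$, let $\hat F_\pi$ be its cost distribution under the empirical distribution of the sample.

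**Lemma 2 (Estimation).** *For a fixed lottery $\pi$ and $n\ge\delta^{-2}$ observations from $\mathbb P$, we have $W(\hat F_\pi,F_{\pi,\mathbb P})\le\delta$ with probability at least $1-e^{-n\delta^2/2}$.*

*Proof.* For each $z$, the value $\hat F_\pi(z)$ is an average of $n$ independent variables in $[0,1]$ with mean $F_{\pi,\mathbb P}(z)$. The expected distance is therefore at most $1/(2\sqrt n)\le\delta/2$. Changing one observation changes the distance by at most $1/n$, and the claim follows from McDiarmid's inequality. $\square$

We now let the managers of Lemma 1 range over a net of disutility functions. By duality, mixtures of their lotteries can imitate every lottery under the surrogate.

**Theorem 1 (Surrogate Distribution).** *Let $\varepsilon,\beta\in(0,1)$, and suppose that $\mathcal H\subseteq\mathcal G$ has an $\varepsilon/5$-net $g_1,\dots,g_N\in\mathcal G$ in the supremum norm. Let*

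$$n\ge2\big\lceil400\,\varepsilon^{-2}\log(4N/\beta)\big\rceil.$$

*For every decision problem there is a procedure that uses $n$ observations to select $\mathbb Q\in\mathcal P$ and to assign a lottery $\hat\pi$ to each lottery $\pi$ and each nonempty convex set $\mathcal C\subseteq\mathcal H$. Under every $\mathbb P\in\mathcal P$, with probability at least $1-\beta$,*

$$\sup_{g\in\mathcal C}\ \langle g,F_{\hat\pi,\mathbb P}-F_{\pi,\mathbb Q}\rangle\le\varepsilon\qquad\text{for all }\pi\text{ and }\mathcal C.\tag{3}$$

*In particular, for $\mathcal C=\mathcal H=\mathcal G$ we have $W(F_{\hat\pi,\mathbb P},F_{\pi,\mathbb Q})\le\varepsilon$ for all $\pi$.*

*Proof.* Set $\delta=\varepsilon/5$. Apply Lemma 1 to the first half of the sample, with costs $c_k=g_k\circ c$ and failure probability $\beta/2$. This yields $\mathbb Q$ and $\pi_1,\dots,\pi_N$. Write $F_k=F_{\pi_k,\mathbb P}$, and let $\hat F_k$ be its estimate from the second half. By Lemma 2, applied conditionally on the first half, $W(\hat F_k,F_k)\le\delta$ for all $k$, except with probability $\beta/2$. Assume that both conclusions hold. This event does not involve $\pi$ or $\mathcal C$.

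For $\lambda$ in the probability simplex, let $F_\lambda=\sum_k\lambda_kF_k$ and $\hat F_\lambda=\sum_k\lambda_k\hat F_k$. Then $W(\hat F_\lambda,F_\lambda)\le\delta$. Given $\pi$ and $\mathcal C$, define

$$d(F)=\sup_{g\in\mathcal C}\langle g,F-F_{\pi,\mathbb Q}\rangle.$$

This function is known to the decision maker, and it is 1-Lipschitz with respect to $W$. The procedure selects, measurably, a minimizer $\hat\lambda$ of $d(\hat F_\lambda)$ and returns $\hat\pi=\sum_k\hat\lambda_k\pi_k$.

Take any $g\in\mathcal C$, and let $g_k$ be within $\delta$ of $g$. Then

$$\langle g,F_k\rangle\le\langle g_k,F_k\rangle+\delta\le m_k(\mathbb Q)+2\delta\le\langle g_k,F_{\pi,\mathbb Q}\rangle+2\delta\le\langle g,F_{\pi,\mathbb Q}\rangle+3\delta.$$

Since $\mathcal C$ is convex, the minimax theorem gives

$$\min_\lambda d(F_\lambda)=\sup_{g\in\mathcal C}\min_k\langle g,F_k-F_{\pi,\mathbb Q}\rangle\le3\delta.$$

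Consequently, $d(F_{\hat\lambda})\le d(\hat F_{\hat\lambda})+\delta\le\min_\lambda d(F_\lambda)+2\delta\le\varepsilon$. As $F_{\hat\lambda}=F_{\hat\pi,\mathbb P}$, this proves (3). $\square$

The surrogate need not be close to $\mathbb P$, and $\hat\pi$ need not resemble $\pi$. The decision maker solves her problem under $\mathbb Q$ only to choose a target cost distribution. She then reaches that target by randomizing over other decisions.

We can now state our main result.

**Theorem 2 (Closing the Minimax Gap).** *There is an absolute constant $C$ such that the following holds for every decision problem and all $\varepsilon,\beta\in(0,1)$.*

*(i) If $n\ge C(\varepsilon^{-3}+\varepsilon^{-2}\log(1/\beta))$, then $n$ observations can be mapped to lotteries $\hat\pi_\varrho$, one for each continuous law invariant risk measure $\varrho$, such that under every $\mathbb P\in\mathcal P$, with probability at least $1-\beta$,*

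$$\varrho(F_{\hat\pi_\varrho,\mathbb P})\le v(\varrho)+\omega_\varrho(\varepsilon)\qquad\text{for all such }\varrho.\tag{4}$$

*(ii) If $n\ge C(\varepsilon^{-5/2}+\varepsilon^{-2}\log(1/\beta))$, then the same holds for all continuous convex monetary risk measures.*

*Proof.* Let $\mathcal G_{\rm cx}$ consist of the nondecreasing convex functions in $\mathcal G$. In the supremum norm, $\mathcal G$ has $\delta$-nets with $\log N=O(\delta^{-1})$ (Kolmogorov and Tikhomirov 1959), and $\mathcal G_{\rm cx}$ has $\delta$-nets with $\log N=O(\delta^{-1/2})$ (Bronshtein 1976). We apply Theorem 1 with $\mathcal C=\mathcal H=\mathcal G$ in case (i) and with $\mathcal C=\mathcal H=\mathcal G_{\rm cx}$ in case (ii).

Given $\varrho$, let $\pi$ minimize $\varrho(F_{\pi,\mathbb Q})$, and let $\hat\pi_\varrho$ be the associated lottery. Write $G=F_{\pi,\mathbb Q}$ and $F=F_{\hat\pi_\varrho,\mathbb P}$. Since $\mathbb Q\in\mathcal P$, we have $\varrho(G)\le v(\varrho)$. In case (i), $W(F,G)\le\varepsilon$, and (4) follows.

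In case (ii), inequality (3) applies to the functions $z\mapsto[z-t]_+$ with $t\in[0,1]$. The identity

$$\int_u^1F^{-1}(y)\,\mathrm dy=\min_{t\in[0,1]}\big\{(1-u)t+\langle[\,\cdot-t]_+,F\rangle\big\}$$

then shows that $\int_u^1F^{-1}\le\int_u^1G^{-1}+\varepsilon$ for all $u\in[0,1]$.

Choose $u_0$ with $\int_{u_0}^1(1-G^{-1})=\varepsilon$, or set $u_0=0$ if there is no such point. Obtain $G'$ from $G$ by raising all quantiles above level $u_0$ to 1. Then $W(G,G')\le\varepsilon$. The integral $\int_u^1(G')^{-1}$ equals $\int_u^1G^{-1}+\varepsilon$ for $u<u_0$, and it equals $1-u$ for $u\ge u_0$. In both cases it is at least $\int_u^1F^{-1}$. Hence $F$ precedes $G'$ in the increasing convex order. Law invariant convex monetary risk measures respect this order (Bäuerle and Müller 2006), so

$$\varrho(F)\le\varrho(G')\le\varrho(G)+\omega_\varrho(\varepsilon)\le v(\varrho)+\omega_\varrho(\varepsilon).\qquad\square$$

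For $L$-Lipschitz risk measures, the excess over the max-min risk is thus $O(Ln^{-1/3})$, and it is $O(Ln^{-2/5})$ in the convex monetary case. Estimating a single cost distribution takes only $O(\varepsilon^{-2})$ observations, so one might suspect that these rates are artifacts of the proof. They are not.

**Theorem 3 (Optimality of the Exponents).** *There are absolute constants $c_0,\varepsilon_0>0$ such that for every $\varepsilon\in(0,\varepsilon_0)$ there exist a decision problem with finite $\mathcal X$ and a finite family of 6-Lipschitz monetary risk measures with the following property. Suppose that a procedure maps $n$ observations to lotteries $\hat\pi_\varrho$ and that, under every $\mathbb P\in\mathcal P$, with probability at least $1/2$,*

$$\varrho(F_{\hat\pi_\varrho,\mathbb P})\le v(\varrho)+\varepsilon\qquad\text{for all }\varrho\text{ in the family}.$$

*Then $n\ge c_0\varepsilon^{-3}$. The same statement holds with a family of 6-Lipschitz convex monetary risk measures and the bound $n\ge c_0\varepsilon^{-5/2}$.*

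The proof is in Appendix B. It constructs exponentially many pairs of projects, each marked by the fine shape of its cost distribution. Each risk measure favors one pair and penalizes hedging within it. The decision maker must therefore find the better project of every pair.

## 6 Faster Rates for Individual Risk Measures

A decision maker who fixes her risk measure in advance often needs fewer observations. We follow the classification of Delage et al. (2019).

### 6.1 Randomization-Proof Risk Measures

For these risk measures, dice are needed only to draw a shortlist, from which the data select a pure decision. The next result covers the CVaR, spectral risk measures with bounded spectrum, the entropic risk measure and the mean variance.

**Theorem 4 (Random Shortlists).** *Let $\varrho$ be randomization-proof and $L$-Lipschitz, and let $\varepsilon\in(0,L]$ and $\beta\in(0,1)$. Every decision problem admits a lottery $\pi^\circ$ with the following property. Draw $K=\lceil(2L/\varepsilon)\log(2/\beta)\rceil$ decisions independently from $\pi^\circ$, and let $\hat x$ minimize $\varrho(\hat F_x)$ among them, using*

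$$n\ge32(L/\varepsilon)^2\log(2K/\beta)$$

*observations. Then, under every $\mathbb P\in\mathcal P$, we have $\varrho(F_{\hat x,\mathbb P})\le v(\varrho)+\varepsilon$ with probability at least $1-\beta$ over the shortlist and the sample.*

*Proof.* The set $\mathcal R=\{F\in\mathcal D:\varrho(F)\ge v(\varrho)+\varepsilon/2\}$ is compact and convex. If it is empty, there is nothing to prove. Otherwise, the distance $D(F)=\min_{F'\in\mathcal R}W(F,F')$ is continuous, convex and at most 1.

For each $\mathbb P\in\mathcal P$, some lottery $\pi$ has $\varrho(F_{\pi,\mathbb P})\le v(\varrho)$. Jensen's inequality and the Lipschitz property give

$$\int D(F_{x,\mathbb P})\,\pi(\mathrm dx)\ge D(F_{\pi,\mathbb P})\ge\frac{\varepsilon}{2L}.$$

The left-hand side is affine and continuous in $\pi$, and it is convex in $\mathbb P$. By the minimax theorem, a single lottery $\pi^\circ$ makes it at least $\varepsilon/(2L)$ for all $\mathbb P\in\mathcal P$.

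Since $D\le1$ and $D$ vanishes on $\mathcal R$, a draw from $\pi^\circ$ has risk below $v(\varrho)+\varepsilon/2$ with probability at least $\varepsilon/(2L)$. The shortlist thus contains such a decision, except with probability $\beta/2$. By Lemma 2 with $\delta=\varepsilon/(4L)$, all $K$ empirical risks are accurate to $\varepsilon/4$, except with probability $\beta/2$. The claim follows. $\square$

**Example 3 (Two Hazards, continued).** *The order $\varepsilon^{-2}$ is unavoidable in Example 1. Let $\varepsilon\le1/36$ and $p_\pm=2/3\pm3\varepsilon$. If $w\ge1/9$, then (1) equals $(1+q)/2$, which is at least $2/3+3\varepsilon/2$ under $p_-$. If $w<1/9$, then $q\ge p-w$ shows that (1) is at least $\min\{p,\,4/9+p/2\}$, which is at least $2/3+3\varepsilon/2$ under $p_+$. A lottery with risk at most $2/3+\varepsilon$ therefore reveals whether $p_-$ or $p_+$ is true. The two distributions have Kullback–Leibler divergence $O(\varepsilon^2)$, so success with probability $9/10$ requires $\Omega(\varepsilon^{-2})$ observations.*

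### 6.2 Randomization-Receptive Risk Measures

For risk measures that reward randomization even without ambiguity, a pure decision cannot reach $v(\varrho)$ in general. Theorem 1 still gives a fast rate whenever few test functions matter. This is the case for the mean semi-variance, which is the leading example of Delage et al. (2019).

**Corollary 1 (Mean (Semi-)Moments).** *Fix $p\ge1$ and $\alpha>0$, and let $\mu_F$ be the mean of $F$. Let*

$$\varrho(F)=\mu_F+\alpha\langle[\,\cdot-\mu_F]_+^p,F\rangle\qquad\text{or}\qquad\varrho(F)=\mu_F+\alpha\langle|\cdot-\mu_F|^p,F\rangle.$$

*For every decision problem and all $\varepsilon,\beta\in(0,1)$, a sample of size $O(\varepsilon^{-2}\log(2/(\varepsilon\beta)))$ yields a lottery whose risk is at most $v(\varrho)+(1+2\alpha p)\varepsilon$ with probability at least $1-\beta$, under every $\mathbb P\in\mathcal P$. The implied constant is absolute.*

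*Proof.* For $\mu\in[0,1]$, let $h_\mu(z)$ be $[z-\mu]_+^p/p$ or $|z-\mu|^p/p$, respectively. This function belongs to $\mathcal G$ and is 1-Lipschitz in $\mu$. Let $\mathcal C_\mu$ be the convex hull of the functions $z$, $1-z$ and $h_\mu$. The union $\mathcal H$ of these sets has $\delta$-nets of size $O(\delta^{-3})$.

Apply Theorem 1 to a lottery that is optimal under $\mathbb Q$, with cost distribution $G$, and to $\mathcal C=\mathcal C_{\mu_G}$. The resulting distribution $F=F_{\hat\pi,\mathbb P}$ satisfies $|\mu_F-\mu_G|\le\varepsilon$ and

$$\langle h_{\mu_F},F\rangle\le\langle h_{\mu_G},F\rangle+\varepsilon\le\langle h_{\mu_G},G\rangle+2\varepsilon.$$

Hence $\varrho(F)\le\varrho(G)+(1+2\alpha p)\varepsilon$, and $\varrho(G)\le v(\varrho)$. $\square$

## 7 A Remark about the Benchmark

Our guarantees refer to the max-min risk, which can exceed the optimal risk under the true distribution. No dimension-free bound exists for the latter benchmark.

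To see this, consider $2^d$ projects, one of which is free while the others cost 0 or 1 according to independent fair coins. Suppose that the free project is chosen uniformly at random. After $n$ observations, it is equally likely to be any project with a spotless record. Every procedure therefore gives it an expected weight of at most $2^{n-d}$ and incurs an expected cost of at least $(1-2^{n-d})/2$. These $2^d$ distributions form a nonconvex ambiguity set with max-min risk zero, so the example also shows that $\mathcal P$ cannot be an arbitrary nonconvex set.

The benchmark improves whenever $\mathcal P$ shrinks. In particular, $\mathcal P$ may be any convex confidence set built from separate data. On the event that it contains the true distribution, Theorem 2 upgrades the usual min-max guarantee to the max-min guarantee, up to $\omega_\varrho(\varepsilon)$.

The surrogate can also be made to agree with the data. For a statistic $\phi:\Xi\to[0,1]$, adding the costs $\phi$ and $1-\phi$ to the list in Lemma 1 ensures that $|\mathbb E_{\mathbb P}[\phi]-\mathbb E_{\mathbb Q}[\phi]|\le\delta$. The supremum defining $v(\varrho)$ may then be restricted to distributions that pass these tests. The additional sample size is logarithmic in the number of statistics.

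## 8 Conclusion

For bounded costs and convex ambiguity sets, a die and a problem-independent number of observations support nearly the same worst-case guarantee as knowledge of the true distribution. This holds for all continuous law invariant risk measures at once, and neither the die nor the observations can be omitted in general.

Two questions remain open. First, our lower bounds with exponents $3$ and $5/2$ concern simultaneous guarantees. For a single Lipschitz continuous risk measure outside the classes of Section 6, we do not know whether roughly $\varepsilon^{-2}$ observations always suffice. Second, we bound sample sizes and not running times. Lemma 1 involves only risk-neutral games, but Theorem 2 uses a number of test functions that is exponential in a power of $1/\varepsilon$. It would be valuable to identify problem classes in which the surrogate can be computed efficiently.

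## A Proofs: Dice Alone and Data Alone

**Proof of Proposition 1.** If $\varrho$ is monotone along mixtures, it is both quasiconvex and quasiconcave on $\mathcal D$. The function $\varrho(F_{\pi,\mathbb P})$ is then quasiconvex and weakly continuous in $\pi$. It is also quasiconcave in $\mathbb P$ and continuous in total variation. Since $\Delta(\mathcal X)$ is compact and both sets are convex, the minimax theorem of Sion (1958) gives $V(\varrho)=v(\varrho)$.

Conversely, let $H_s=(1-s)F+sF'$, and suppose that $f(s)=\varrho(H_s)$ is not monotone. Then there are $s_0<s_1<s_2$ such that $f(s_1)$ lies strictly above both $f(s_0)$ and $f(s_2)$, or strictly below both. We may take $s_1$ to be the leftmost maximizer of $f$ on $[s_0,s_2]$ in the first case, and the leftmost minimizer in the second. In either case, $f\ne f(s_1)$ on $E=[s_0,s_1)\cup\{s_2\}$.

Let $\mathcal X=\{0,1\}$ and $\Xi=\{0,1\}\times(0,1)$, with cost $c(x,(i,u))=H^{-1}_{s_{x+i}}(u)$. Under $\mathbb P_t$, let $i=1$ with probability $t$, and let $u$ be independent and uniform. Set $\mathcal P=\{\mathbb P_t:t\in[0,1]\}$. A lottery with weight $w$ on decision 1 has risk $f(s(w,t))$, where

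$$s(w,t)=(1-w)(1-t)s_0+\big[w(1-t)+(1-w)t\big]s_1+wt\,s_2.$$

For each $w$ we have $s(w,0)\le s_1\le s(w,1)$, so some $t$ gives $s(w,t)=s_1$. Some $t$ also gives $s(w,t)\in E$, namely $t=0$ if $w<1$ and $t=1$ if $w=1$. By symmetry, the same holds with $w$ and $t$ interchanged.

In the first case, $V(\varrho)=f(s_1)$, while $\min_wf(s(w,t))<f(s_1)$ for every $t$. In the second case, $v(\varrho)=f(s_1)$, while $\max_tf(s(w,t))>f(s_1)$ for every $w$. By continuity and compactness, $v(\varrho)<V(\varrho)$ in both cases. $\square$

**Proof of Proposition 2.** Let $\Xi$ be the countable set of continuous piecewise linear functions $\xi:[0,1]\to[0,1]$ with rational breakpoints and values and with $\int_0^1\xi\le\delta$. Set $c(x,\xi)=\xi(x)$, and let $\mathcal P$ contain all distributions on $\Xi$. Claim (i) is immediate.

For every $k$ there is a finite family $\Xi_k\subset\Xi$ such that any $k$ sites have cost 1 under some member of $\Xi_k$. To construct it, divide $[0,1]$ into $M\ge2k/\delta$ equal cells. For each choice of at most $k$ cells, linearly interpolate the value 1 at their endpoints and the value 0 at all other grid points. The resulting function has integral at most $2k/M\le\delta$.

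Fix $A:\Xi^n\to[0,1]$ and an integer $m\ge n/\delta$. Define backwards, for $j=m,\dots,1$,

$$k_j=\Big(m+\sum_{i>j}|\Xi_{k_i}|\Big)^n.$$

We now choose scenarios $\xi^j\in\Xi_{k_j}$ forwards, for $j=1,\dots,m$. Let

$$B_j=\{\xi^1,\dots,\xi^{j-1}\}\cup\bigcup_{i>j}\Xi_{k_i}.$$

The set $A(B_j^n)$ contains at most $k_j$ sites, so we can choose $\xi^j$ equal to 1 on all of them. By construction, $\xi^i\in B_j$ for every $i\ne j$.

Let $\mathbb P$ be the distribution of $\xi^I$ for a uniform index $I\in\{1,\dots,m\}$. Every possible sample has the form $S=(\xi^{i_1},\dots,\xi^{i_n})$. For each $j\notin\{i_1,\dots,i_n\}$ we have $S\in B_j^n$, and hence $\xi^j(A(S))=1$. The decision $A(S)$ thus costs 1 with probability at least $1-n/m\ge1-\delta$. $\square$

## B Proofs: Optimality of the Exponents

**Proof of Theorem 3.** We treat both statements together. Let $K$ be a positive integer. Set $\kappa=2$ in the monetary case and $\kappa=2/K$ in the convex case, and let $\gamma=\kappa/(128K)$. Choose $K$ as large as possible subject to $\gamma\ge72\varepsilon$. For small $\varepsilon$, the number $\gamma$ is of order $\varepsilon$, while $K$ is of order $\varepsilon^{-1}$ or $\varepsilon^{-1/2}$, respectively.

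*Step 1: Marked distributions.* By Hoeffding's inequality, a Hamming ball of radius $K/4$ contains at most a fraction $e^{-K/8}$ of $\{0,1\}^K$. A greedy choice thus gives $J\ge e^{K/8}$ vectors with pairwise distances at least $K/4$. Appending to each vector its complement yields sets $A_1,\dots,A_J\subset\{1,\dots,2K\}$ of size $K$ with $|A_j\setminus A_l|\ge K/4$ for $j\ne l$.

Divide $[0,1/2]$ into $2K$ cells of width $h=1/(4K)$ and midpoints $z_i$. Let $T_j$ be the distribution obtained by drawing a uniform cell $i$ and returning its midpoint if $i\in A_j$, or a uniformly chosen endpoint otherwise.

We define continuous functions $g_j:\mathbb R\to\mathbb R$ with $g_j(0)=0$. In the monetary case, $g_j$ has slope 1 on the left half and slope 3 on the right half of each cell in $A_j$, and slope 2 elsewhere. In the convex case,

$$g_j(z)=z+\kappa\sum_{i\in A_j}[z-z_i]_+.$$

In both cases, the slopes of $g_j$ lie in $[1,3]$, and $g_j$ is affine on $[1/2,1]$ and on every cell outside $A_j$. On a cell in $A_j$, its average over the endpoints exceeds its midpoint value by $\kappa h/4$. Therefore

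$$\langle g_j,T_l-T_j\rangle=\frac{|A_j\setminus A_l|}{2K}\cdot\frac{\kappa h}{4}\ge\gamma\qquad\text{for }l\ne j.\tag{5}$$

*Step 2: The decision problem.* Let $G_+$ place mass $1/3$ on $1/2$ and mass $2/3$ on $7/8$. Let $G_-$ place mass $2/3$ on $5/8$ and mass $1/3$ on $1$. Both have mean $3/4$. This pair exploits the aversion of the CVaR to mixtures, which Delage et al. (2019) illustrate with a similar example.

The decisions are the pairs $(l,\sigma)\in\{1,\dots,J\}\times\{\pm1\}$. A scenario consists of signs $\zeta_1,\dots,\zeta_J$ and a number $u\in[0,1]$. The convex set $\mathcal P$ contains all distributions under which $u$ is uniform and independent of the signs. Using $u$ as a source of randomness, the cost of $(l,\sigma)$ is drawn from $T_l$, equals $(1+\sigma\zeta_l)/4$, or is drawn from $G_\sigma$, each with probability $1/3$.

Suppose that a lottery $\pi$ gives total weight $w$ to the decisions with $\sigma=-1$. The worst sixth of its cost distribution is the upper half of $(1-w)G_++wG_-$. A direct calculation gives

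$$\mathrm{CVaR}_{5/6}(F_{\pi,\mathbb P})=\frac78+\frac{\min\{w,1-w\}}{12}.\tag{6}$$

*Step 3: The risk measures.* Let $b_j$ be the value of $\langle g_j,F_{(j,\sigma),\mathbb P}\rangle$ when $\mathbb E_{\mathbb P}[\zeta_j]=0$. It does not depend on $\sigma$, because $g_j$ is affine on $[1/2,1]$ and $G_\pm$ have equal means. With $D_j=g_j(1/2)\in[1/2,3/2]$, we have

$$3\big(\langle g_j,F_{(l,\sigma),\mathbb P}\rangle-b_j\big)=\langle g_j,T_l-T_j\rangle+\tfrac12\sigma D_j\,\mathbb E_{\mathbb P}[\zeta_l].\tag{7}$$

Let $S_j(F)$ be the unique $s$ with $\langle g_j(\cdot-s),F\rangle=b_j$. This shortfall risk measure is monetary, and it is convex when $g_j$ is convex. It is 3-Lipschitz because the slopes of $g_j$ lie in $[1,3]$. Define

$$\varrho_j=\max\big\{S_j,\ \mathrm{CVaR}_{5/6}-7/8\big\}.$$

Then $\varrho_j$ is monetary and 6-Lipschitz, and it is convex in the convex case. For any $\mathbb P\in\mathcal P$, choose $\sigma$ with $\sigma\mathbb E_{\mathbb P}[\zeta_j]\le0$. By (6) and (7), the decision $(j,\sigma)$ has risk at most zero. Thus $v(\varrho_j)\le0$.

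*Step 4: Good lotteries reveal signs.* For $\theta\in\{\pm1\}^J$, let $\mathbb P_\theta$ make the $\zeta_l$ independent with means $\gamma\theta_l$. By (5), the right-hand side of (7) is at least $\gamma/4$ for every decision other than $(j,-\theta_j)$. For that decision it is at least $-3\gamma/4$.

Suppose that $\varrho_j(F_{\pi,\mathbb P_\theta})\le\varepsilon$, and let $a$ be the weight of $(j,-\theta_j)$ in $\pi$. From $S_j(F_{\pi,\mathbb P_\theta})\le\varepsilon$ we obtain $\langle g_j,F_{\pi,\mathbb P_\theta}\rangle\le b_j+3\varepsilon$. Hence

$$(1-a)\frac\gamma4-a\frac{3\gamma}4\le9\varepsilon\le\frac\gamma8,$$

so $a\ge1/8$. By (6), the less likely value of $\sigma$ under $\pi$ has weight at most $12\varepsilon<1/8$. The more likely value must therefore be $-\theta_j$.

*Step 5: Counting observations.* By Steps 3 and 4, a procedure as in the theorem recovers all of $\theta$ with probability at least $1/2$. Draw $\theta$ uniformly. The two possible distributions of one observation of $\zeta_j$ have Kullback–Leibler divergence $\gamma\log\frac{1+\gamma}{1-\gamma}\le3\gamma^2$. By the Bretagnolle–Huber inequality (Tsybakov 2009, Section 2.4), the Bayes error for $\theta_j$ is at least $\frac14e^{-3n\gamma^2}$.

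The $J$ testing problems are independent, so the Bayes estimator of $\theta$ treats them separately. Consequently,

$$\frac12\le\Big(1-\tfrac14e^{-3n\gamma^2}\Big)^J\le\exp\Big(-\tfrac14e^{K/8-3n\gamma^2}\Big).$$

This implies $n\ge(K/8-2)/(3\gamma^2)$. For small $\varepsilon$, the right-hand side is of order $\varepsilon^{-3}$ in the monetary case and of order $\varepsilon^{-5/2}$ in the convex case. $\square$
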